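# On Tractable XAI Queries without Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that has been compiled into a Boolean circuit can be explained and verified by querying the circuit. Audemard, Koriche, and Marquis (2020) gave sufficient conditions for fourteen such queries to be tractable. Within the DNNF family, their results cover all fourteen for structured Decision-DNNF. We determine what remains possible when determinism is dropped altogether. For a classifier given by any structured DNNF circuit of size $s$, ten of the queries are tractable. The four counting queries can be answered exactly in deterministic time $s^{O(\log s)}$, although model counting is #P-hard for this language. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor. For unstructured DNNF circuits, exactly seven queries remain tractable unless P = NP. We also answer a question of the same paper: unless P = NP, prime implicant explanations cannot be enumerated with polynomial delay from an OBDD.

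## 1 Introduction

Users of a Machine Learning model need to know why it makes a prediction and whether its overall behaviour meets their expectations. One approach to eXplainable AI (XAI) translates the model into a circuit $\Sigma$ relating features to labels, and compiles $\Sigma$ into a language that supports efficient reasoning. Every restriction on this language may enlarge the compiled form, so it matters which restrictions are needed.

Audemard, Koriche, and Marquis (2020), hereafter AKM, studied fourteen XAI queries in this setting. Their main result gives a sufficient condition for the tractability of each. Six queries are tractable for all DNNF circuits. For the other eight, their results on the DNNF family require determinism: they use d-DNNF, Decision-DNNF, or the structured versions of these languages.

Later work classified nine queries for common families of classifiers (Audemard et al. 2021) and extended the computation of explanations to d-DNNF (Huang et al. 2022). Counting remains the main obstacle to removing determinism. For structured DNNF circuits, counts can be approximated in randomized polynomial time (Arenas et al. 2021). The best exact bound we know of comes from determinization, which costs $2^{O(w)}$ for circuits of width $w$ (Capelli and Mengel 2019).

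We exploit the fact that a classifier circuit has exactly one model per input instance. Our main result is that, for classifier circuits in structured DNNF:

1. the ten queries that involve no counting are tractable;
2. the four counting queries can be answered exactly in time $w^{O(\log w)}$ times a polynomial, hence in time $s^{O(\log s)}$ for circuits of size $s$;
3. under the Exponential Time Hypothesis (ETH), none of these four can be answered in time $s^{o(\log s)}$.

Items 2 and 3 are the core of the paper. The upper bound combines a classical argument from communication complexity, a known learning algorithm, and an equivalence test specific to classifier circuits. We also show that structure cannot be dropped along with determinism.

Section 2 fixes the setting. Section 3 translates classifier circuits into an arithmetic form suited to counting. Section 4 treats the verification queries and then the explanation queries. Section 5 assembles the classification, and Section 6 concludes.

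## 2 Formal Preliminaries

**Classifier circuits.** The set $V$ of Boolean variables is partitioned into features $X=\{x_1,\dots,x_n\}$, labels $Y=\{y_1,\dots,y_m\}$, and intermediate variables $Z$, with $n,m\ge1$. A *classifier circuit* is a circuit $\Sigma$ such that every *instance*, that is, every assignment to $X$, extends to exactly one model of $\Sigma$ over $V$. This is AKM's setting, and the property is a promise on the input. An instance belongs to class $y_j$ when its model sets $y_j$ to 1.

We write $\Sigma(\omega)\in\{0,1\}$ for the value of $\Sigma$ on an assignment $\omega$, $\|\Sigma\|$ for its number of models over $V$, and $\Sigma\mid\gamma$ for its conditioning by a term $\gamma$. Juxtaposition denotes the union of assignments to disjoint sets. The *size* of $\Sigma$ is its total number of gates, wires and variables.

**Languages.** A DNNF circuit is built from literals and constants with $\vee$-gates and $\wedge$-gates, where the children of an $\wedge$-gate share no variable. It is *deterministic* (d-DNNF) if the children of each $\vee$-gate are pairwise inconsistent.

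A *vtree* $T$ is a full binary tree whose leaves are the variables of $V$. We write $V_t$ for the set of variables below a node $t$. A DNNF circuit is *structured* by $T$ if each $\wedge$-gate has two children $g,g'$ with $Var(g)\subseteq V_u$ and $Var(g')\subseteq V_v$ for some sibling nodes $u,v$. The vtree is part of the input. The structured languages are denoted SDNNF and d-SDNNF.

Up to polynomial-time translations, we have OBDD ⊆ d-SDNNF ⊆ SDNNF, OBDD ⊆ FBDD ⊆ Decision-DNNF ⊆ d-DNNF, and DNF ⊆ SDNNF. DNNF supports conditioning (**CD**) and consistency testing (**CO**) in polynomial time (Darwiche and Marquis 2002; Pipatsrisawat and Darwiche 2008).

**Complexity.** *Tractable* means solvable in polynomial time or, for enumeration, with polynomial delay. ETH (Impagliazzo and Paturi 2001) implies that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$. Logarithms are in base 2.

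## 3 Encoding Classifier Circuits as Networks

A *network* $H$ over $T$ has a finite set $Q_t$ of states at each node $t$, with a single state at the root. A state $q\in Q_t$ computes a rational-valued function $H_q$ of the assignments to $V_t$. At a leaf, $H_q$ is given by its two values. At a node with children $u,v$, it is given by rational coefficients $c(q,a,b)$:

$$H_q(\alpha\beta)=\sum_{a\in Q_u,\;b\in Q_v}c(q,a,b)\,H_a(\alpha)\,H_b(\beta).\tag{1}$$

We also write $H$ for the function computed at the root. The *width* of $H$ is $\max_t|Q_t|$. These are tree tensor networks, studied as a compilation language by de Colnet and Szeider (2026).

A network is *exact* for $\Sigma$ if $H(\omega)=\Sigma(\omega)$ for all $\omega$. A *diagram* for $\Sigma$ is a network $D$ whose coefficients and leaf values lie in $\{0,1\}$, and such that $D(\omega)>0$ if and only if $\omega\models\Sigma$. Diagrams are the nondeterministic tree decision diagrams of Capelli et al. (2026). The following facts are standard.

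**Lemma 1.**

1. *An SDNNF classifier circuit of size $s$ can be turned in polynomial time into a diagram of width at most $s+1$. Conversely, a diagram of width $w$ gives an SDNNF circuit of size $O(|V|w^3)$.*
2. *A network for the pointwise product of two networks over $T$ can be computed in polynomial time.*
3. *Given a network $H$ and a term $\gamma$, the sum $\sum_{\omega\models\gamma}H(\omega)$ can be computed in polynomial time.*

*Proof.* (1) Propagate constants, so that every gate mentions a variable. The states at $t$ are $\top$ and the gates $g$ with $Var(g)\subseteq V_t$. At a leaf, a state takes its truth values. At a node $t$ with children $u,v$, set $c(g,a,b)=1$ exactly for the pairs $(a,b)$ in a set $E(g)$, defined as follows.

- If $Var(g)\subseteq V_u$, which includes $g=\top$, then $E(g)=\{(g,\top)\}$.
- Otherwise, if $Var(g)\subseteq V_v$, then $E(g)=\{(\top,g)\}$.
- Otherwise $t$ is the lowest node covering $Var(g)$. If $g$ is an $\wedge$-gate, it must split at $t$, and $E(g)$ consists of the pair of its children. If $g$ is an $\vee$-gate, $E(g)$ is the union of the sets of its children.

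By induction, each state is positive exactly on the models of its gate. At the root, keep only the output gate. For the converse, read sums as disjunctions and products as conjunctions.

(2) Take pairs of states, and multiply coefficients and leaf values.

(3) For each leaf state, add its values on the bits allowed by $\gamma$, then apply (1) bottom-up to these numbers. After clearing denominators, every intermediate number is a sum of at most $2^{|V|}w^{2|V|}$ products of at most $2|V|$ integers of polynomial length, where $w$ is the width. Its length is therefore polynomial. □

**Example 1.** A loan is granted ($y$) when at least two of three criteria hold. Six overlapping rules give the classifier circuit

$$x_1x_2y\ \vee\ x_1x_3y\ \vee\ x_2x_3y\ \vee\ \bar x_1\bar x_2\bar y\ \vee\ \bar x_1\bar x_3\bar y\ \vee\ \bar x_2\bar x_3\bar y.$$

Adding the counts of the first three terms gives 6, but class $y$ has only 4 instances. A negative coefficient repairs the count, since the indicator of the class is $x_1x_2+x_1x_3+x_2x_3-2x_1x_2x_3$.

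We now show that an exact network of quasi-polynomial width always exists and can be found. Let $M_t$ be the matrix with entries $M_t[\alpha,\delta]=\Sigma(\alpha\delta)$, where $\alpha$ assigns $V_t$ and $\delta$ assigns $V\setminus V_t$. Let $r_t$ be its rank over $\mathbb Q$, and let $r=\max_t r_t$.

Unfolding (1) along the path from the root to $t$ gives, for any network $H$,

$$H(\alpha\delta)=\sum_{q\in Q_t}H_q(\alpha)\,H^q(\delta)\tag{2}$$

for some functions $H^q$, which are nonnegative when $H$ is a diagram. In particular, an exact network needs at least $r_t$ states at $t$.

**Lemma 2.** *If a classifier circuit has a diagram of width $w$, then $r\le w^{\lfloor\log w\rfloor+2}$.*

*Proof.* Fix $t$ and a diagram $D$ of width $w$. By (2), the 1-entries of $M_t$ are the union of at most $w$ rectangles $A_q\times B_q$, where $A_q$ and $B_q$ are the supports of $D_q$ and $D^q$.

For a set $A$ of assignments to a common set of variables, let $A^\circ$ contain the assignments that agree on the features with some member of $A$. Let $A^*$ contain those that agree on the features with some member of $A$ *other than themselves*. Each instance has exactly one model. Hence $\alpha\delta$ is not a model if and only if some model $\alpha'\delta'$ has the same features and satisfies $\alpha'\ne\alpha$ or $\delta'\ne\delta$. The 0-entries are therefore the union of the at most $2w$ rectangles

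$$A_q^*\times B_q^\circ\qquad\text{and}\qquad A_q^\circ\times B_q^*.$$

We finish with the halving argument of Aho, Ullman, and Yannakakis (1983). Consider a 0/1 matrix whose 1-entries are a union of $p$ possibly empty rectangles, and whose 0-entries are a union of fewer than $2^\ell$ rectangles. We show by induction on $p+\ell$ that its rank is at most $p^\ell$.

If $p=0$, the rank is 0. If $\ell=0$, the rank is at most 1. Otherwise take one of the 1-rectangles $A\times B$. Every 0-rectangle avoids the rows $A$ or avoids the columns $B$. After transposing if necessary, at least half of them avoid the rows $A$. The submatrix on these rows needs fewer than $2^{\ell-1}$ 0-rectangles. The submatrix on the other rows needs only $p-1$ 1-rectangles. The rank is thus at most $p^{\ell-1}+(p-1)^\ell\le p^\ell$.

Taking $p=w$ and $\ell=\lfloor\log w\rfloor+2$ proves the lemma. □

The matrices $M_t$ have exponential size, so the rank bound alone gives no algorithm. The next lemma lets us check a candidate network directly against the diagram.

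**Lemma 3.** *Given a diagram $D$ for a classifier circuit $\Sigma$ and any network $H$ over the same vtree, one can in polynomial time either confirm that $H$ is exact or find $\omega$ with $H(\omega)\ne\Sigma(\omega)$.*

*Proof.* Order $V$ with the features first. A *prefix* is an assignment to an initial segment of this order. Suppose that a function $e$ is nonnegative and that we can compute its sum over the extensions of any prefix. Then we can test whether $e$ is identically zero. If it is not, we find a point where it is positive by extending a prefix one variable at a time, keeping the sum positive.

Apply this first to $e_1=D\cdot(H-1)^2=DH^2-2DH+D$, whose prefix sums are given by Lemma 1. A point where $e_1$ is positive is a model on which $H\ne1$, and we return it.

If there is no such point, then $H=1$ on all models. Consequently $e_2=H^2-\Sigma$ is nonnegative, and it is positive exactly where $H\ne\Sigma$. Lemma 1 gives the prefix sums of $H^2$. Those of $\Sigma$ are known because $\Sigma$ is a classifier circuit. A prefix of length $i\le n$ extends to exactly $2^{n-i}$ models. A longer prefix extends to one model if the corresponding sum of $D$ is positive, and to none otherwise. So the search applies to $e_2$ as well. □

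**Proposition 1.** *From a diagram of width $w$ for a classifier circuit, an exact network can be computed deterministically in time polynomial in $|V|$, $w$ and $r$. It has the minimum possible number $r_t$ of states at each node $t$.*

The proof uses Lemma 3 to answer the equivalence queries of the learning algorithm for multiplicity automata (Beimel et al. 2000) in its tree version (Habrard and Oncina 2006; Marušić and Worrell 2015). We give the variant we need in full.

*Proof.* For each node $t$, maintain a set $R_t$ of rows and a set $S_t$ of columns such that $G_t=M_t[R_t,S_t]$ is square and invertible. Individual entries of $M_t$ are obtained by evaluating $D$. Initially, $R_t$ and $S_t$ contain the restrictions of one fixed model, found by Lemma 3 with $H=0$. Thus $G_t=(1)$. The sets at the root will never change.

For an assignment $\alpha$ to $V_t$, define the row vector

$$\lambda_t(\alpha)=M_t[\alpha,S_t]\,G_t^{-1},$$

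indexed by $R_t$. Call $(\alpha,\delta)$ a *defect* at $t$ if

$$\Sigma(\alpha\delta)-\sum_{a\in R_t}\lambda_t(\alpha)_a\,\Sigma(a\delta)\ne0.$$

The left-hand side is the Schur complement of $G_t$ in the matrix obtained by adding row $\alpha$ and column $\delta$. A defect therefore lets us enlarge $R_t$ and $S_t$ by one element each while keeping $G_t$ invertible.

In each round, build a network $H$ with $Q_t=R_t$. At a leaf, set $H_q(\alpha)=\lambda_t(\alpha)_q$. At an internal node, set $c(q,a,b)=\lambda_t(ab)_q$. Apply Lemma 3, and stop if $H$ is exact.

Otherwise we obtain $\omega$ with $H(\omega)\ne\Sigma(\omega)$. Write $\omega_t$ for its restriction to $V_t$. Say that $t$ is *correct* if $(H_q(\omega_t))_{q\in R_t}=\lambda_t(\omega_t)$. All leaves are correct. The root is not, since there $\lambda_t(\omega)=\Sigma(\omega)$. So we can find an incorrect node $t$ whose children $u,v$ are correct. With $\alpha=\omega_u$ and $\beta=\omega_v$, this means

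$$\lambda_t(\alpha\beta)\ne\sum_{a\in R_u,\,b\in R_v}\lambda_u(\alpha)_a\,\lambda_v(\beta)_b\,\lambda_t(ab).$$

Multiplying on the right by the invertible matrix $G_t$, we find $\delta\in S_t$ such that

$$\Sigma(\alpha\beta\delta)\ne\sum_{a,b}\lambda_u(\alpha)_a\,\lambda_v(\beta)_b\,\Sigma(ab\delta).\tag{3}$$

Then $(\alpha,\beta\delta)$ is a defect at $u$, or $(\beta,a\delta)$ is a defect at $v$ for some $a\in R_u$. Indeed, if neither held, we would have

$$\Sigma(\alpha\beta\delta)=\sum_a\lambda_u(\alpha)_a\,\Sigma(a\beta\delta)=\sum_{a,b}\lambda_u(\alpha)_a\,\lambda_v(\beta)_b\,\Sigma(ab\delta),$$

contradicting (3). Test these $1+|R_u|$ candidates, use a defect to enlarge the corresponding sets, and start a new round.

Since $|R_t|\le r_t$ throughout, there are at most $2|V|r$ rounds. By Cramer's rule, each coefficient and leaf value is a quotient of determinants of 0/1 matrices of order at most $r$, which have absolute value at most $r!$. Each round thus takes time polynomial in $|V|$, $w$ and $r$. At termination, (2) gives $|R_t|\ge r_t$. □

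## 4 XAI Queries

We keep AKM's names for the queries. Six of them need no further work:

- enumerating the instances in a class (EIN);
- enumerating those in no class, or in a given intersection of classes (EAM);
- recognizing mandatory or forbidden features (IMA);
- computing the largest Hamming distance from a prototype to an instance of a class (MCP);
- enumerating minimum-cardinality explanations (EMC);
- enumerating counterfactual explanations (ECO).

AKM solve these using conditioning, consistency, model enumeration and linear optimization, all of which DNNF supports. (For EMC, one first conditions on the features that are 0 in the instance.) We treat the other eight queries.

### 4.1 Verification Queries

**Counting instances (CIN, CAM, MFR, MCJ).** CIN asks for the size of a class. CAM asks for the number of instances in no class, or in at least two classes. MFR asks for the frequency of a combination of features within a combination of classes, both given as terms. MCJ asks for the Jaccard index of two classes: the size of their intersection divided by the size of their union.

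**Proposition 2.** *For SDNNF classifier circuits of size $s$, the queries CIN, CAM, MFR and MCJ can be answered exactly in deterministic time $s^{O(\log s)}$. Given a diagram of width $w$, the time is $w^{O(\log w)}|V|^{O(1)}$.*

*Proof.* By Lemmas 1 and 2 and Proposition 1, an exact network can be computed within these bounds. Lemma 1 then gives $\|\Sigma\wedge\gamma\|$ for any term $\gamma$.

As AKM observe, such counts suffice. CIN is one count, and MFR is a quotient of two. MCJ uses the terms $y_j$, $y_k$ and $y_j\wedge y_k$. For CAM, count the instances with no label and, for each $j$, those whose only label is $y_j$. Subtracting all these counts from $2^n$ gives the number with at least two labels. □

The network is computed once and serves all later queries. The running time is polynomial whenever $r$ is. A d-SDNNF circuit of size $s$ has $r\le s$ (de Colnet and Szeider 2026, Proposition 3.5). Hence the algorithm is polynomial as soon as an equivalent d-SDNNF circuit of polynomial size over $T$ *exists*, even if it is not given.

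For the lower bounds, it is enough to consider the size of a single class.

**Lemma 4.** *Let $\Sigma$ be a DNNF classifier circuit with $Y=\{y\}$ and $Z=\varnothing$. The number $K=\|\Sigma\wedge y\|$ can be recovered from any one of the four counting queries, asked on a DNNF classifier circuit that is larger by an additive constant and is structured if $\Sigma$ is.*

*Proof.* For $\Sigma$ itself, CIN returns $K$, and $2^n-K$ instances are in no class. For $\Sigma\wedge y'$, with a new label $y'$, exactly $K$ instances are in two classes, and the Jaccard index is $K/2^n$. For $(x_0\wedge\Sigma)\vee(\bar x_0\wedge y)$, with a new feature $x_0$, the frequency of $x_0$ in class $y$ is $K/(K+2^n)$. Structure is preserved by attaching the new variable below a new root of the vtree. □

Our reduction builds on the list-non-equality function, which separates deterministic from zero-error communication complexity (Mehlhorn and Schmidt 1982; Fürer 1987). The property we need is that $k$ inequalities between $k$-bit strings have a joint certificate of $O(k)$ bits. Here is an explicit version. Identify the field $\mathbb F=\mathrm{GF}(2^k)$ with $\{0,1\}^k$ through a basis, and let $\mathrm{bit}_p$ denote the $p$th coordinate, an additive map.

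**Lemma 5.** *For all nonzero $d_1,\dots,d_k\in\mathbb F$, there are $\theta\in\mathbb F$ and $p_1,\dots,p_k\in\{1,\dots,k\}$ such that $\sum_i p_i\le2k$ and $\mathrm{bit}_{p_i}(\theta d_i)=1$ for every $i$.*

*Proof.* Choose $\theta$ uniformly among the nonzero elements, and let $p_i$ be the position of the first 1 in $\theta d_i$. Each $\theta d_i$ is uniform among the nonzero elements, so

$$\mathbb E[p_i]=\sum_{p=1}^k\frac{p\,2^{k-p}}{2^k-1}=\frac{2^{k+1}-k-2}{2^k-1}<2.$$

Some $\theta$ therefore gives $\sum_i p_i\le2k$. □

**Proposition 3.** *Under ETH, none of CIN, CAM, MFR and MCJ can be answered in time $s^{o(\log s)}$ for SDNNF classifier circuits of size $s$.*

*Proof.* Let $\varphi$ be a 3-CNF formula on $N$ variables with distinct clauses $c_1,\dots,c_L$. Put $k=\lceil\sqrt N\rceil$ and add unused variables to reach $k^2$ variables. Then $L=O(k^6)$.

*The classifiers.* The features consist of $L$ copies $a^1,\dots,a^L$ of the variables of $\varphi$, and of vectors of switches $e^1,\dots,e^{L-1}\in\{0,1\}^k$. Each copy $a^j$ is cut into $k$ blocks $a^j_1,\dots,a^j_k\in\mathbb F$. An instance is *good* if:

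- (G1) $a^j$ satisfies $c_j$, for every $j$;
- (G2) $e^j_i=1$ implies $a^j_i\ne a^{j+1}_i$, for every $j<L$ and every $i$.

For $\sigma\in\{0,1\}$, let $C_\sigma$ be the classifier whose only class $y$ contains the good instances with $\sum_{j,i}e^j_i\equiv\sigma\pmod2$. Let $K_\sigma$ be the size of this class.

Fix copies satisfying (G1). Summing over the switches, their contribution to $K_0-K_1$ is

$$\prod_{j<L}\ \prod_{i\le k}\bigl(1-[a^j_i\ne a^{j+1}_i]\bigr),$$

where brackets denote truth values. This is 1 if all copies are equal and 0 otherwise. Hence $K_0-K_1$ is the number of models of $\varphi$.

*The circuits.* We describe a nondeterministic automaton, with position-dependent transitions, that reads $a^1,e^1,a^2,\dots,a^L,y$ bit by bit. It accepts exactly when $y$ is the output of $C_\sigma$. It starts by guessing $y$, and checks this guess on the last bit.

If the guess is 0, the automaton guesses a reason and verifies it. The reason is a wrong parity, an index $j$ violating (G1), or a pair $(j,i)$ violating (G2). It needs to store only the indices, one block, and a constant number of bits.

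If the guess is 1, the automaton checks the parity and (G1) with two bits of memory. To check (G2), just before reading $a^j$ with $j<L$, it guesses a certificate $(\theta,p_1,\dots,p_k,b,b')$ with $\sum_i p_i\le2k$ and $b,b'\in\{0,1\}^k$. While reading $a^j$, $e^j$ and $a^{j+1}$, it verifies for each $i$ that

$$\mathrm{bit}_{p_i}(\theta a^j_i)=b_i,\qquad e^j_i=1\Rightarrow b_i\ne b'_i,\qquad\mathrm{bit}_{p_i}(\theta a^{j+1}_i)=b'_i.$$

It then discards the certificate. These checks imply (G2) for $j$. Conversely, if (G2) holds for $j$, Lemma 5 provides a certificate that passes them: take $d_i=a^j_i+a^{j+1}_i$ when this is nonzero, and $d_i=1$ otherwise.

There are at most $2^k\binom{2k}{k}4^k\le2^{5k}$ certificates. The automaton holds at most two of them, together with the block being read. It therefore has $2^{O(k)}$ states at each position.

The automaton gives a diagram over the left-linear vtree for its reading order. The states of the node covering the first $i$ variables are the states of the automaton after $i$ steps. Each leaf other than the first carries the two literals, the coefficients record the transitions, and the accepting states are merged at the root. By Lemma 1, we obtain an SDNNF classifier circuit for $C_\sigma$ of size $s\le2^{O(k)}$. The construction takes time $2^{O(k)}$, including an exhaustive search for an irreducible polynomial defining $\mathbb F$.

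By Lemma 4, an $s^{o(\log s)}$ algorithm for any of the four queries would compute $K_0-K_1$ in time $2^{o(k^2)}=2^{o(N)}$, contradicting ETH. □

The next result shows that structure is essential to Proposition 2. It uses the device of giving each occurrence of a variable its own copy. This goes back to Fortune, Hopcroft, and Schmidt (1978), and was recently applied to the negation of d-DNNF circuits by Arenas et al. (2026).

Let $\varphi$ be a CNF formula with nonempty clauses, and let $U$ be the set of copies. Let $\mathit{Eq}$ state that all copies of each variable agree, and let $\mathit{Cl}$ be $\varphi$ written over the copies. The models of $\mathit{Eq}\wedge\mathit{Cl}$ correspond bijectively to those of $\varphi$. Each of $\mathit{Eq}$ and $\mathit{Cl}$ has a linear-size OBDD, obtained by grouping the copies by variable and by clause respectively. The same holds for their negations.

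**Proposition 4.** *For DNNF classifier circuits, CIN, CAM, MFR and MCJ are #P-hard under Turing reductions.*

*Proof.* The function $g=\neg\mathit{Eq}\vee\mathit{Cl}$ has a polynomial-size DNNF circuit. So does its negation: if the terms $\tau_j$ are the negated clauses of $\mathit{Cl}$, then

$$\neg g\equiv\bigvee_j\bigl(\tau_j\wedge(\mathit{Eq}\mid\tau_j)\bigr).$$

Thus $(g\wedge y)\vee(\neg g\wedge\bar y)$ gives a DNNF classifier circuit in polynomial time. Its class has $2^{|U|}-2^{|Var(\varphi)|}+\#\varphi$ instances, where $\#\varphi$ is the number of models of $\varphi$. Lemma 4 concludes the proof. □

**Comparing pairs of instances (IIR, IMO, MCH).** IMO asks whether a class $y_j$ is monotone in a feature $x_i$, meaning that raising $x_i$ never moves an instance out of the class. It also covers the symmetric question of anti-monotonicity. IIR asks whether $x_i$ is irrelevant to $y_j$, which means that both properties hold. MCH amounts to computing the least Hamming distance between instances of two classes. In Example 1, the class is monotone in every feature, and no feature is irrelevant.

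**Proposition 5.** *IIR, IMO and MCH are tractable for SDNNF classifier circuits.*

*Proof.* Let $D$ be a diagram for $\Sigma$. Give each variable $\nu\in V$ a cost function $\kappa_\nu:\{0,1\}^2\to\{0,1,\infty\}$. For $q,q'\in Q_t$, let $\mu(q,q')$ be the least value of $\sum_{\nu\in V_t}\kappa_\nu(\alpha(\nu),\alpha'(\nu))$ subject to $D_q(\alpha)>0$ and $D_{q'}(\alpha')>0$. An empty minimum is $\infty$. This value is immediate at a leaf. At an internal node,

$$\mu(q,q')=\min\{\mu(a,a')+\mu(b,b') : c(q,a,b)=c(q',a',b')=1\}.$$

So the least cost of a pair of models can be computed in polynomial time. In the two applications below, unspecified costs are 0.

For monotonicity, use infinite costs to force the pair of values $(0,1)$ on $x_i$, the pair $(1,0)$ on $y_j$, and equal values on every other feature. The class is monotone exactly when the least cost is infinite. Anti-monotonicity is symmetric, and the two tests together decide IIR.

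For MCH, force the first label to be 1 in the first model and the second label to be 1 in the second. Charge 1 for each feature on which the two models differ. □

This is an application of the product construction of Pipatsrisawat and Darwiche (2008). AKM obtain IIR and IMO for structured Decision-DNNF, and MCH for d-SDNNF.

**Proposition 6.**

1. *IMO is coNP-complete and MCH is NP-hard for FBDD classifier circuits, and for every language between FBDD and DNNF.*
2. *IIR is coNP-complete for DNNF classifier circuits.*
3. *IIR is in coRP for d-DNNF classifier circuits.*

*Proof.* A pair of models witnesses a negative answer to IMO or IIR, which gives membership in coNP. Let $x_0$ be a new feature.

(1) The class $(\bar x_0\wedge\mathit{Eq})\vee(x_0\wedge\neg\mathit{Cl})$ is monotone in $x_0$ if and only if $\varphi$ is unsatisfiable. The nonempty classes $\bar x_0\wedge\mathit{Eq}$ and $x_0\wedge\mathit{Cl}$ are at distance 1 if and only if $\varphi$ is satisfiable. In both cases, an FBDD classifier circuit tests $x_0$, follows the appropriate OBDD, and finally checks the labels.

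(2) Take $g$ from the proof of Proposition 4. The class $(x_0\wedge g)\vee(\bar x_0\wedge\neg\mathit{Eq})$ and its complement $(x_0\wedge\neg g)\vee(\bar x_0\wedge\mathit{Eq})$ have polynomial-size DNNF circuits, which give a classifier circuit as before. The feature $x_0$ is irrelevant if and only if $g\equiv\neg\mathit{Eq}$, that is, if and only if $\varphi$ is unsatisfiable.

(3) We use the probabilistic equivalence test of Blum, Chandra, and Wegman (1980), extended to d-DNNF by Darwiche and Huang (2002). Weighted model counting with integer literal weights takes polynomial time on d-DNNF (see Kimmig, Van den Broeck, and De Raedt 2017). Give weights $\xi_h$ and $1-\xi_h$ to $x_h$ and $\bar x_h$, weight 0 to $\bar y_j$, and weight 1 to all other literals.

Each instance has one model, so the weighted count $P(\xi)$ is the multilinear polynomial of the indicator of class $y_j$. The feature $x_i$ is irrelevant exactly when $P|_{\xi_i=1}-P|_{\xi_i=0}$ is the zero polynomial. If it is nonzero, then by the Schwartz–Zippel lemma it vanishes at a uniform point of $\{1,\dots,2n\}^n$ with probability at most $1/2$. □

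### 4.2 Explanation Queries

**Deriving a prime implicant explanation (DPI).** Let $\boldsymbol x$ be an instance of class $y_j$. A set of literals of $\boldsymbol x$ is *sufficient* if every instance satisfying it is in class $y_j$. A *prime implicant explanation* is an inclusion-minimal sufficient set. In Example 1, the explanations of $(1,1,1)$ are its three pairs of literals.

**Proposition 7.** *DPI is tractable for classifier circuits in any language satisfying **CD** and **CO**, and in particular in DNNF.*

*Proof.* A set $\gamma$ is sufficient exactly when $\Sigma\mid(\gamma\wedge\bar y_j)$ is inconsistent. Start from $\boldsymbol x$ and remove each literal in turn if the remaining set is sufficient. Supersets of sufficient sets are sufficient, so the result is minimal. □

This is the usual greedy procedure (see Huang et al. 2022), recorded to complete the classification. AKM's condition for DPI requires forgetting and implicant testing in place of **CO**.

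**Enumerating prime implicant explanations.** AKM leave open whether these explanations can be enumerated with polynomial delay from an OBDD. De Colnet and Marquis (2022) showed that an output-polynomial algorithm would give one for the minimal transversals of a hypergraph. We obtain hardness from P ≠ NP alone. The use of one feature per literal, with complementary pairs as trivial solutions, is a known device (see Gurvich and Khachiyan 1999).

**Proposition 8.** *Unless P = NP, the prime implicant explanations of an instance cannot be enumerated from an OBDD classifier circuit in time polynomial in the input and output sizes. In particular, they cannot be enumerated with polynomial delay.*

*Proof.* Let $\varphi$ be a CNF formula with at least one variable. Create a feature $x_c$ for each clause $c$, and a feature $x_\ell$ for each literal $\ell$ over its variables. An instance lies *outside* the class $y$ exactly when:

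- exactly one clause feature, say $x_c$, is 1;
- $x_\ell=0$ for every literal $\ell$ of that clause $c$;
- no complementary pair $x_\ell,x_{\bar\ell}$ has both values 1.

A polynomial-size OBDD reads the clause features and remembers $c$, then reads the complementary pairs one at a time, and finally checks $y$. The all-ones instance is in the class. We identify sets of its literals with sets $E$ of features.

If $E$ contains two clause features or a complementary pair, those two features are already sufficient. Otherwise, let $\Lambda=\{\ell:x_\ell\in E\}$, which is a consistent set of literals. There are two cases.

- Suppose $E$ contains one clause feature $x_c$. If $\Lambda$ contains a literal $\ell$ of $c$, then $\{x_c,x_\ell\}$ is sufficient. If not, the instance whose ones are exactly $E$ is outside the class, so $E$ is not sufficient.
- Suppose $E$ contains no clause feature. If $\Lambda$ meets every clause, then $E$ is sufficient. If it misses a clause $c$, the instance whose ones are $E\cup\{x_c\}$ is outside the class, so $E$ is not sufficient.

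Thus $\varphi$ is satisfiable if and only if some explanation contains neither a clause feature nor a complementary pair. Moreover, if $\varphi$ is unsatisfiable, every explanation has at most two features, so there are at most $n^2$ explanations.

Run a supposed output-polynomial algorithm for the time it is allowed when there are at most $n^2$ explanations. If it has not stopped, $\varphi$ is satisfiable. Otherwise, inspect its output. This decides SAT in polynomial time. □

## 5 Discussion

Propositions 2–7, AKM's results, and the inclusions of Section 2 give the following classification.

**Theorem 1.** *For classifier circuits of size $s$, the fourteen queries have the complexities shown in Table 1.*

| XAI query | OBDD, d-SDNNF | SDNNF | FBDD, Decision-DNNF, d-DNNF | DNNF |
|---|---|---|---|---|
| EIN, EAM, IMA, MCP, EMC, ECO | ✓† | ✓† | ✓† | ✓† |
| DPI | ✓ | ✓ | ✓ | ✓ |
| CIN, CAM, MFR, MCJ | ✓† | $s^{\Theta(\log s)}$ | ✓† | #P-hard |
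| IIR | ✓ | ✓ | in coRP | coNP-complete |
| IMO | ✓ | ✓ | coNP-complete | coNP-complete |
| MCH | ✓† | ✓ | NP-hard | NP-hard |

*Table 1: ✓ means tractable. † marks cells fully covered by AKM's results. The lower bound in $s^{\Theta(\log s)}$ assumes ETH.*

Structure alone suffices to answer all fourteen queries with quasi-polynomial time or delay. Adding determinism then matters only for counting, where it saves a logarithmic factor in the exponent. Determinism alone leaves IMO and MCH hard. With neither restriction, exactly seven queries are tractable unless P = NP.

The classifier property is also essential to Proposition 2. SDNNF includes DNF, for which model counting is #P-hard. The proposition therefore separates arbitrary DNF formulas from rule sets such as Example 1, whose rules may overlap but cover every instance and never conflict.

## 6 Conclusion

We have extended AKM's results on all fourteen queries from structured Decision-DNNF to arbitrary structured DNNF classifier circuits. Ten queries stay tractable. For the other four, the dependence on the width falls from the $2^{O(w)}$ of determinization to $w^{O(\log w)}$, which is optimal under ETH up to a constant factor in the exponent.

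One cell of Table 1 has only a randomized algorithm. We do not know whether IIR is in P for FBDD or d-DNNF classifier circuits, a question also left open by Capdevielle and Cifuentes (2025). On the practical side, the cost of Proposition 1 depends on the actual ranks $r_t$, so it would be useful to measure them on learned classifiers.
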